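\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{result}{Result}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Bidirectional Estimation of Graph Diffusions:\\
Nearly Tight Query Bounds on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A graph diffusion scores a pair of nodes $(s,t)$ by the probability that a walk of random length $L$ from $s$ ends at $t$. We ask how many queries to an unweighted undirected graph are needed to estimate one such score, with relative error $\eps$ above a threshold $\delta$. For every length distribution that gives constant probability to walks of at least nine steps, we determine the worst-case answer up to polylogarithmic factors and a constant factor in $\delta$. The bound is joint in the length distribution, $\eps$, $\delta$, both endpoint degrees and the number of edges. A bound of this kind was known for PageRank at constant $\eps$.

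In particular, $\Ot(\sqrt{\EE[L]\,d_t/\delta}/\eps)$ queries suffice, whereas the earlier bound for $\ell$-step walks grows as $\ell^{3/2}$. Our estimator gives each node one residual budget for all time steps, and its analysis rests on a maximal inequality for reversible walks. Reversibility is needed: on Eulerian directed graphs, the worst-case cost of an $\ell$-step probability grows linearly with $\ell$. We also reduce the running time of the estimator to that of local PageRank computation, up to polylogarithmic factors and a graph-independent precomputation.
\end{abstract}

\section{Introduction}

Many measures of proximity in a network differ only in how long they let a random walk run. Let $G$ be an undirected graph with $m$ edges, degrees $d_v$ and walk matrix $W=D^{-1}A$. Given a random length $L$ with $\alpha_i=\PP[L=i]$, the corresponding \emph{graph diffusion} is
\[
f_s[t]=\sum_{i\ge0}\alpha_i\,W^i(s,t).
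\]
A geometric length gives Personalized PageRank (PPR), a Poisson length gives the heat kernel~\cite{chung}, and a fixed length gives a multi-step transition probability. Lengths with power-law tails have also been proposed for ranking~\cite{damping}.

We consider the single-pair problem. Given $s$, $t$, a threshold $\delta\in(0,1]$ and an accuracy $\eps\in(0,1/2]$, an estimator inspects the graph through degree and neighbor queries. It must return $\widehat f$ such that
\begin{equation}\label{eq:goal}
\PP\Big[\,|\widehat f-f_s[t]|\le\eps\max\{f_s[t],\delta\}\Big]\ge 9/10 .
\end{equation}

Lofgren, Banerjee and Goel~\cite{lbg} showed that for PPR with constant teleport probability, a push from $s$ combined with walks from $t$ solves this problem in worst-case time $O(\sqrt{d_t/\delta}/\eps)$. They sketched an extension to other diffusions, and asked for a worst-case lower bound. For PPR at constant $\eps$, matching bounds have since been found~\cite{bj,cwy}.

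Other diffusions present an additional difficulty. A geometric length is memoryless, so the PPR push needs just one residual vector. A general length requires one vector per time step, and each vector adds to both the work and the variance. For walks of $\ell$ steps, the analysis of~\cite{mstp,lbg} leads to $\Ot(\ell^{3/2}\sqrt{d_t/\delta}/\eps)$. Long walks are needed to see large communities and to reach mixing, so this dependence matters. We show that the loss from keeping track of time can be removed on undirected graphs, and that the resulting estimator is nearly optimal for essentially every diffusion.

\subsection{Our Contribution}

Let $d=\max\{d_s,d_t\}$ and $Z_\ell=d_t\,\PP[L\ge\ell]/(\eps\delta)$. Define
\begin{align}
\Phi(\ell,Z)&=\min\Big\{Z,\ \sqrt{\ell Z/\eps},\ (\ell Z^2)^{1/3},\
\frac{\ell Z}{\eps d},\ \frac{\ell Z^2}{d^2}\Big\},\label{eq:phi}\\
Q(\delta)&=\max\big\{\Phi(\ell,Z_\ell):\ \ell\ge1,\ Z_\ell\ge d\big\},\label{eq:Q}
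\end{align}
where an empty maximum is zero. The last two terms of $\Phi$ matter only when an endpoint has large degree. In query bounds, $\Ot$ hides an additive constant and factors polylogarithmic in $d_t/(\eps\delta)$. These factors do not depend on $L$.

\begin{result}[See Theorem~\ref{thm:upper} in Section~\ref{sec:algo} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}]
For every diffusion on an unweighted undirected graph, $\Ot(\min\{m,Q(\delta/4)\})$ queries suffice for~\eqref{eq:goal}. If $\PP[L\ge9]$ is at least a positive constant and $m\ge112d$, then $\Omega(\min\{m,Q(C\delta)\})$ queries are necessary in the worst case, for a constant $C$.
\end{result}

Both halves hold for each length distribution separately. Markov's inequality gives $\ell\,\PP[L\ge\ell]\le\EE[L]$, so the upper bound is at most
\[
\Ot\bigg(\min\bigg\{\frac1\eps\sqrt{\frac{\EE[L]\,d_t}{\delta}},\ \frac{d_t}{\eps\delta}\bigg\}\bigg).
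\]
The result has several further consequences (Corollary~\ref{cor:examples}). At the significance threshold $\delta=d_t/m$ of~\cite{lbg}, an $\ell$-step probability with $\ell\ge9$ costs $\Tt(\min\{m,\sqrt{m\ell}/\eps\})$ queries in the worst case. If $\PP[L\ge\ell]=\Theta(\ell^{-\beta})$, then for constant $\eps$ and unit endpoint degrees the cost is $\Tt(\delta^{-\max\{1/2,\,1/(1+\beta)\}})$. The bidirectional square root therefore survives exactly when $\beta\ge1$.

The symmetry used in~\cite{lbg} also holds on Eulerian directed graphs, once the walks from $t$ follow arcs backwards. Our improvement needs more than that symmetry.

\begin{result}[See Propositions~\ref{prop:eulerup} and~\ref{prop:eulerlow} and Corollary~\ref{cor:table}]\label{res:table}
For constant $\eps$, $d_s=d_t=1$, small $\delta$ and mean length $\log(1/\delta)\le\ell\le1/\delta$, the worst-case query complexities are:
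\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
 & Undirected & Eulerian directed\\ \hline
PageRank & $\Tt(\sqrt{\ell/\delta})$ & $\Tt(\sqrt{\ell/\delta})$\\
Heat kernel & $\Tt(\sqrt{\ell/\delta})$ & $\Theta(\ell^{3/4}/\sqrt\delta)$\\
Fixed length & $\Tt(\sqrt{\ell/\delta})$ & $\Theta(\ell/\sqrt\delta)$\\ \hline
\end{tabular}
\end{center}
\end{result}

Fixed lengths also let us measure how well a walk has mixed.

\begin{result}[See Propositions~\ref{prop:mixup} and~\ref{prop:mixlow}]
Suppose $m$ is known and $C\log m\le\ell\le m$. The total variation distance between an $\ell$-step walk from a given node and the distribution $(d_v/2m)_v$ can be estimated to a small constant additive error with $\Ot(\sqrt{m\ell})$ queries. In the worst case $\Omega(\sqrt{m\ell/\log m})$ are necessary.
\end{result}

These results count queries. For running time, Theorem~\ref{thm:time} gives a reduction to local PageRank computation, in real arithmetic and after a precomputation that does not involve the graph. With the routine of~\cite{cwy}, any diffusion with $L\le\ell$ takes time $\Ot(\ell+\ell^{3/4}\sqrt{d_t/\delta}/\eps)$. With an almost-linear routine, as reported in~\cite{li} for idealized linear-system solves, the time is $\Ot(Q(\delta/4)^{1+o(1)})$. In time bounds, $\Ot$ also hides logarithms of the walk lengths.

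\subsection{Existing Approaches for Diffusion Estimation}

\noindent\textbf{Monte Carlo and Local Push}:
Direct sampling costs $O(\EE[L]/(\eps^2\delta))$. The push method of Andersen, Chung and Lang~\cite{acl} approximates a whole PPR vector, and Kloster and Gleich~\cite{kg} gave a version with one residual vector per step for the heat kernel. Recent work accelerates the PPR push for small teleport probabilities~\cite{cwy,li}. These PPR methods bound the explored volume by leaving some mass at each explored node. Our budget rule is a time-resolved form of that idea, and it is the toppling rule of the divisible sandpile~\cite{lp}.

\noindent\textbf{Bidirectional Techniques}:
Combining a push with walks goes back to~\cite{fastppr}. Banerjee and Lofgren~\cite{mstp} treated $\ell$-step probabilities for a random target, and~\cite{lbg} obtained worst-case guarantees on undirected graphs. Our invariant is the one in~\cite{lbg}. An exponent $2/3$ in the accuracy, like the third term of~\eqref{eq:phi}, appeared earlier for effective resistance~\cite{cww,cwy}.

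\noindent\textbf{Lower Bounds}:
For constant teleport probability and constant $\eps$, tight PPR bounds are known on directed~\cite{directed} and undirected graphs~\cite{bj}. The closest result to ours is that of Cui, Wei and Yang~\cite{cwy}. For PPR with teleport probability $\alpha$ and a small constant $\eps$, they obtain the query complexity
\[
\Theta\Big(\min\Big\{m,\ \frac{d_t}{\delta},\ \sqrt{\frac{d_t}{\alpha\delta}},\ \frac{d_t}{\alpha\delta d}\Big\}\Big).
\]
This is the geometric, constant-accuracy case of~\eqref{eq:Q}, and in that case their result has no logarithmic loss.

\noindent\textbf{Testing Mixing}:
Batu et al.~\cite{batu} test mixing from samples of walk endpoints. Ben-Hamou, Oliveira and Peres~\cite{bop} estimate $\ell_2$ mixing times from intersections of walks. We combine our estimator with the observation that total variation is easy to estimate when probabilities can be both sampled and evaluated~\cite{cr}.

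\section{Diffusion Estimation in Undirected Graphs}\label{sec:algo}

\subsection{Preliminaries}

Graphs are finite, simple and unweighted, with no isolated nodes. A query returns the degree of a node or a specified entry of its adjacency list. Distributions are row vectors, and $e_s$ is the point mass at $s$. We work with the densities
\[
k_i(u,v)=W^i(u,v)/d_v .
\]
Reversibility gives $k_i(u,v)=k_i(v,u)$, and hence $k_i(s,t)\le1/d$. Put $k=f_s[t]/d_t$, $\theta=\delta/d_t$ and $\eta=\eps\theta$. The task is to estimate $k$ within $\eps\max\{k,\theta\}$. Once $\theta$ is fixed, the task is symmetric in $s$ and $t$, so in this section we assume $d_s=d$.

We will use another form of $\Phi$. For given $\ell$ and $Z\ge d$, let
\[
\omega(M)=\ell\,\frac ZM\min\Big\{\frac1\eps,\frac ZM\Big\}.
\]
This will be the cost of the walks after a push that explores volume $M$. It decreases in $M$, and its fixed point is $M^*=\min\{\sqrt{\ell Z/\eps},(\ell Z^2)^{1/3}\}$. Considering the cases $M^*<d$, $d\le M^*\le Z$ and $M^*>Z$ shows that
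\begin{equation}\label{eq:maxmin}
\Phi(\ell,Z)=\min\{Z,M^*,\omega(d)\}=\max_{d\le M\le Z}\min\{M,\omega(M)\}.
\end{equation}

\subsection{A Maximal Inequality for Undirected Graphs}

Suppose a unit of mass is spread thinly over the graph, and each part starts walking at a time chosen by an adversary. In a directed graph the parts can be timed to reach one node together. The next lemma says that in an undirected graph, timing gains only a logarithmic factor. It follows from the maximal inequality of Stein and Rota~\cite{stein,rota}, and we include Rota's argument.

\begin{lemma}\label{lem:max}
Let $M\ge1$, and let $\rho\ge0$ satisfy $\sum_v\rho[v]\le1$ and $\rho[v]\le d_v/M$ for all $v$. Then for every node $u$,
\[
\sum_v\rho[v]\,\sup_{i\ge0}k_i(v,u)\ \le\ b(M):=\frac{2e\,(2+\ln M)}{M}.
\]
\end{lemma}

\begin{proof}
Write $\|g\|_p^p=\sum_vd_v|g(v)|^p$. Let $p'=2+\ln M$ and $1/p+1/p'=1$. Let $Y_0,Y_1,\dots$ be a walk with $\PP[Y_0=v]=d_v/2m$. For a function $g\ge0$, reversibility gives
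\[
\EE[g(Y_0)\mid Y_i,Y_{i+1},\dots]=(W^ig)(Y_i).
\]
This sequence is a reverse martingale. By Doob's inequality, its supremum $g^*$ satisfies $\EE[(g^*)^p]\le(p')^p\,\EE[g(Y_0)^p]$. Moreover,
\[
(W^{2i}g)(Y_0)=\EE[(W^ig)(Y_i)\mid Y_0]\le\EE[g^*\mid Y_0].
\]
Jensen's inequality now gives $\|\sup_iW^{2i}g\|_p\le p'\|g\|_p$. Applying this to $Wg$ covers the odd powers, so $\|\sup_iW^ig\|_p\le2p'\|g\|_p$.

Take $g=\mathbf 1_u/d_u$. Then $(W^ig)(v)=k_i(v,u)$ and $\|g\|_p\le1$. The function $h(v)=\rho[v]/d_v$ has $\|h\|_{p'}^{p'}=\sum_v\rho[v]h(v)^{p'-1}\le M^{1-p'}$, so $\|h\|_{p'}\le e/M$. H\"older's inequality finishes the proof. \qed
\end{proof}

\subsection{The \texttt{BiDiffusion} Algorithm}

Assume for now that $L\le\ell$. A \emph{decomposition} is a family of nonnegative vectors $(q_i,r_i)_{i=0}^{\ell}$ with
\[
q_0+r_0=e_s,\qquad q_{i+1}+r_{i+1}=q_iW .
\]
Here $q_i$ is the mass that is passed on at time $i$, and $r_i$ is the mass left behind. Induction on $n\le\ell$ gives the invariant
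\begin{equation}\label{eq:inv}
e_sW^n=q_n+\sum_{i\le n}r_iW^{n-i}.
\end{equation}
In particular, the residuals have total mass at most one. We call the decomposition \emph{$M$-flat} if
\[
\sum_{i=0}^{\ell}r_i[v]\le d_v/M\qquad\text{for every node }v .
\]
The push in~\cite{lbg} bounds each $r_i[v]$ separately. Algorithm~\ref{alg:push} bounds their sum, by giving each node one budget for the whole run.

\begin{algorithm}[!ht]
\caption{\texttt{BudgetPush}$(s,\ell,M)$}\label{alg:push}
\begin{algorithmic}[1]
\STATE $a_0=e_s$; a node $v$ gets $\mathit{budget}[v]=d_v/M$ when it is first reached
\FOR{$i=0,\dots,\ell$}
\FOR{each $v$ with $a_i[v]>0$}
\STATE $r_i[v]=\min\{a_i[v],\mathit{budget}[v]\}$; subtract $r_i[v]$ from $\mathit{budget}[v]$
\ENDFOR
\STATE $q_i=a_i-r_i$ and $a_{i+1}=q_iW$
\ENDFOR
\RETURN $(q_i,r_i)_{i=0}^{\ell}$
\end{algorithmic}
\end{algorithm}

The output is $M$-flat. We read the adjacency list of $v$ only after $v$ has absorbed mass $d_v/M$. The degrees of such nodes sum to at most $M$, so storing the lists keeps the number of queries at $O(M)$ for every $\ell$. If $M=d_s$, all the mass stays at $s$ and no list is read.

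Algorithm~\ref{alg:main} estimates the contribution of the residuals by walking from $t$.

\begin{algorithm}[!ht]
\caption{\texttt{BiDiffusion}$(s,t,L,M,w)$, for $L\le\ell$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute an $M$-flat decomposition, and set $k^{\rm push}=\sum_n\alpha_nq_n[t]/d_t$
\FOR{$j=1,\dots,w$}
\STATE Draw $n$ from the law of $L$, and a walk $Y_0=t,Y_1,\dots,Y_n$
\STATE $X_j=\sum_{i=0}^{n}r_{n-i}[Y_i]/d_{Y_i}$
\ENDFOR
\RETURN $\widehat k=k^{\rm push}+\frac1w\sum_jX_j$, or $\widehat k=k^{\rm push}$ if $w=0$
\end{algorithmic}
\end{algorithm}

\subsection{Analyzing the Performance of \texttt{BiDiffusion}}

\noindent\textbf{Accuracy Analysis}:
Each sample has up to $\ell+1$ terms, but the bound on its variance does not involve $\ell$.

\begin{lemma}\label{lem:var}
For any $M$-flat decomposition, with $b=b(M)$, we have $0\le k-k^{\rm push}\le\min\{b,k\}$. If $w\ge1$, then $\widehat k$ is unbiased and has variance at most $2b\min\{b,k\}/w$.
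\end{lemma}

\begin{proof}
For a node $u$ and $n\le\ell$, define
\[
R_n(u)=\sum_{i\le n}\sum_vr_i[v]\,k_{n-i}(v,u)
=\EE\Big[\sum_{i=0}^n\frac{r_{n-i}[Y_i]}{d_{Y_i}}\ \Big|\ Y_0=u\Big].
\]
The second equality uses $k_i(v,u)=W^i(u,v)/d_v$. Lemma~\ref{lem:max} with $\rho=\sum_ir_i$ gives $R_n(u)\le b$ for \emph{all} $u$ and $n$. By~\eqref{eq:inv}, $k_n(s,t)=q_n[t]/d_t+R_n(t)$. Averaging over $n$, a sample $X$ satisfies $\EE[X]=k-k^{\rm push}\le\min\{b,k\}$.

For the second moment we use the classical argument for additive functionals of a Markov chain. Fix $n$ and write $\xi_i=r_{n-i}[Y_i]/d_{Y_i}$. The Markov property gives
\[
\EE\Big[\sum_{i'\ge i}\xi_{i'}\ \Big|\ Y_0,\dots,Y_i\Big]=R_{n-i}(Y_i)\le b .
\]
Since $X^2\le2\sum_i\xi_i\sum_{i'\ge i}\xi_{i'}$, it follows that $\EE[X^2]\le2b\,\EE[X]$. \qed
\end{proof}

\noindent\textbf{Query Analysis}:
For a general $L$, we split its distribution at dyadic quantiles and run Algorithm~\ref{alg:main} on each piece.

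\begin{theorem}\label{thm:upper}
Let $\lambda=\lceil\log_2(8/\eta)\rceil$. For every length distribution, undirected graph and pair $(s,t)$, the guarantee~\eqref{eq:goal} can be met with $O(\min\{m,\,1+\lambda^6Q(\delta/4)\})$ queries.
\end{theorem}

\begin{proof}
Reading the component of $s$ takes $O(m)$ queries and can be interleaved with any other algorithm. It remains to prove the second bound.

\emph{The pieces.} Let $\Lambda(u)=\max\{\ell\ge0:\PP[L\ge\ell]\ge u\}$. For $U$ uniform on $(0,1]$, the variable $\Lambda(U)$ has the law of $L$. Piece $j\ge1$ is its law conditioned on $2^{-j}<U\le2^{1-j}$. The lengths in this piece are at most $\ell_j=\Lambda(2^{-j})$. If $k^{(j)}$ is its density, then $k=\sum_j2^{-j}k^{(j)}$.

Let $J\ge0$ be least with $2^{-J}\le\eta d/2$, so $J\le\lambda$. Densities are at most $1/d$, so discarding the pieces $j>J$ costs at most $\eta/2$. We estimate each remaining piece within
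\[
\Delta_j=\frac{\eps}{4\lambda}\max\{k^{(j)},2^j\theta\},
\]
with failure probability at most $1/(20\lambda)$. Since $2^{-j}k^{(j)}\le k$, the total error is at most $\frac34\eps\max\{k,\theta\}$ with probability at least $19/20$.

\emph{One piece.} Fix $j\le J$ and assume $\ell_j\ge1$, as otherwise the piece is trivial. Put $Z=4\cdot2^{-j}/\eta$. Minimality of $J$ gives $Z\ge d$. Also $Z\le4\,\PP[L\ge\ell_j]/\eta$, and $\Phi$ is nondecreasing in $Z$. Hence $\Phi(\ell_j,Z)\le Q(\delta/4)$. Note that $\ln Z\le\lambda$ and
\[
\Delta_j\ge\frac1{\lambda Z},\qquad \Delta_j^2\ge\frac{\eps\,k^{(j)}}{4\lambda^2Z}.
\]
Define $\omega$ and $M^*$ from $\ell_j$ and $Z$.

If $M^*>Z$, take $w=0$ and $M=C\lambda^2Z$ for a large constant $C$. The error is at most $b(M)\le\Delta_j$, and the cost is $O(\lambda^2Z)$.

Otherwise take $M=\max\{d,M^*\}\le Z$, so that $b=O(\lambda/M)$. By Lemma~\ref{lem:var} and Chebyshev's inequality, the failure probability is at most
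\[
\frac{2b}{w}\min\Big\{b\lambda^2Z^2,\frac{4\lambda^2Z}{\eps}\Big\}
=O\Big(\frac{\lambda^4}{w}\cdot\frac{\omega(M)}{\ell_j}\Big).
\]
As $\omega(M)\ge\ell_j$, an integer $w=O(\lambda^5\omega(M)/\ell_j)$ suffices. The walks cost $O(\lambda^5\omega(M))$. The push costs $O(M^*)$ if $M^*>d$, and $O(1)$ otherwise.

By~\eqref{eq:maxmin}, the piece costs $O(\lambda^5\Phi(\ell_j,Z))$ in every case. There are at most $\lambda$ pieces. \qed
\end{proof}

\noindent\textbf{Running Time Analysis}:
Algorithm~\ref{alg:push} makes $O(M)$ queries, but it may take time $\Theta(\ell M)$. We now obtain a flat decomposition from one PageRank vector and store it implicitly.

An \emph{$r$-approximate PageRank vector}~\cite{acl} with teleport probability $\alpha$ is a vector $\alpha x\ge0$ such that
\begin{equation}\label{eq:acl}
x+\rho=e_s+(1-\alpha)\,xW,\qquad 0\le\rho[v]\le r\,d_v\ \text{ for all }v .
\end{equation}
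Let $T(\alpha,r)$ bound the time needed to compute one and to read the adjacency lists of its support. We count real arithmetic operations. Tables that depend only on the law of $L$ and the numerical parameters are assumed to be precomputed.

\begin{theorem}\label{thm:time}
Let $L\le\ell$ with $\ell\ge1$, and let $T=T\big(\frac1{\ell+1},\frac1{eM}\big)$. For $\zeta\in(0,1)$, Algorithm~\ref{alg:main} can be carried out up to additive error $\zeta$ in expected time $(T+w\ell)\operatorname{polylog}(T\ell/\zeta)$.
\end{theorem}

The proof approximates powers by polynomials in a resolvent, as Orecchia, Sachdeva and Vishnoi~\cite{osv} do for the matrix exponential. We first prove the version we need.

\begin{lemma}\label{lem:rat}
Let $n\ge1$ and $i\ge2n$ be integers, and let $\mu$ be the power of two with $n\le i/\mu<2n$. There is a polynomial $P_i$ of degree $O(n)$ such that, for $x\in[-1,1]$,
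\[
\Big|P_i\Big(\frac1{1+\mu(1-x)}\Big)-\max\{x,0\}^i\Big|=O(e^{-n/2}).
\]
Its coefficients have size $e^{O(n)}$ and can be computed in $\operatorname{poly}(n)$ operations.
\end{lemma}

\begin{proof}
Put $z=\mu(1-x)$, $y=1/(1+z)$ and $N=24n$. Let $U(z)$ be the binomial expansion of $x^i=(1-z/\mu)^i$, truncated after degree $N$. The term of degree $j$ has size at most $(2nz)^j/j!$. Let $\chi(y)=\PP[\mathrm{Bin}(24N,y)\ge12N]$. Since $y^{12N}$ divides $\chi$, the product $P_i(y)=\chi(y)U(1/y-1)$ is a polynomial. Its degree and coefficients are as claimed.

For $z\le2$ we have $x\ge0$, because $\mu\ge2$, and $|U(z)-x^i|\le2^{-N}$. It remains to bound $(1-\chi)x^i$. If $z\le1/2$, the Chernoff bound gives $1-\chi\le(8/9)^{12N}$. If $z\ge1/2$, then $x^i\le e^{-n/2}$.

For $z\ge2$ we have $\max\{x,0\}^i\le e^{-2n}$ and $|U(z)|\le e^{2n}z^N$. In this range $4y(1-y)=4z/(1+z)^2\le z^{-1/6}$, so $\chi\le(4y(1-y))^{12N}\le z^{-2N}$. Hence $|P_i(y)|\le e^{2n}2^{-N}$. \qed
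\end{proof}

\begin{proof}[of Theorem~\ref{thm:time}]
Compute $x$ and $\rho$ as in~\eqref{eq:acl}, with $\alpha=1/(\ell+1)$ and $r=1/(eM)$. Let $S$ be the support of $x$. Set $\kappa_v=x[v]/(x[v]+\rho[v])$ on $S$ and $\kappa_v=0$ elsewhere, and let $\Pi=\operatorname{diag}(\kappa)$. Define
\[
a_0=e_s,\qquad q_i=a_i\Pi,\qquad r_i=a_i(I-\Pi),\qquad a_{i+1}=q_iW .
\]
Both $\sum_{i\ge0}(1-\alpha)^ia_i$ and $x+\rho$ solve $y=e_s+(1-\alpha)y\Pi W$, which has a unique solution. Therefore $\sum_i(1-\alpha)^ir_i=\rho$. Since $(1-\alpha)^\ell\ge1/e$, the decomposition up to time $\ell$ is $M$-flat.

Let $B$ be the restriction of $\Pi^{1/2}D^{-1/2}AD^{-1/2}\Pi^{1/2}$ to $S$. It is symmetric with norm at most one. If $s\notin S$, every $q_i$ vanishes. Otherwise, for $v\in S$,
\begin{equation}\label{eq:B}
\frac{q_i[v]}{d_v}=\sqrt{\frac{\kappa_s\kappa_v}{d_sd_v}}\,(e_sB^i)[v].
\end{equation}
Choose $n=\Theta(\log(2\ell/\zeta))$, and compute $e_sB^i$ directly for $i<2n$. For larger $i$, apply Lemma~\ref{lem:rat} to the eigenvalues of $B$ and of $-B$. It expresses $e_sB^i$, up to Euclidean error $O(e^{-n/2})$, as a combination of $O(n)$ of the vectors
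\[
e_s\big((1+\mu)I\pm\mu B\big)^{-j},\qquad j=O(n),\quad \mu\le\ell\text{ a power of two}.
\]
There are $O(n\log(2\ell))$ such vectors in total.

The matrix $(1+\mu)I\pm\mu B$ has spectrum in $[1,1+2\mu]$. It is diagonally congruent to the restriction of $(1+\mu)D\Pi^{-1}\pm\mu A$ to $S$, which is symmetric and diagonally dominant with $O(T)$ nonzeros. Such a system can be solved to relative error $\zeta'$ in its energy norm in expected time $T\operatorname{polylog}(T)\log(1/\zeta')$~\cite{st}. Congruence preserves this guarantee. The inverses are contractions, so the errors of successive solves only add up. Taking $\zeta'=e^{-Cn}$ for a large constant $C$ therefore keeps the error in each $e_sB^i$ at $O(e^{-n/2})$.

By~\eqref{eq:B}, each $q_i[v]/d_v$ has error $O(e^{-n/2})$. So does $r_{i+1}[v]/d_v$, which is $1-\kappa_v$ times the average of $q_i[u]/d_u$ over the neighbors $u$ of $v$. We apply these two sparse linear maps once to each stored vector. Any entry can then be evaluated in $\operatorname{poly}(n)$ operations. The same holds for $k^{\rm push}$, using coefficients averaged over $L$ in advance. The total error is $O(\ell e^{-n/2})\le\zeta$. \qed
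\end{proof}

Theorem~1.2 of~\cite{cwy} gives $T(\alpha,r)=\Ot(1/(r\sqrt\alpha))$ with high probability. Taking $M=\max\{d,\ell^{1/4}/(\eps\sqrt\theta)\}$ and $w=O(1+b(M)/(\eps^2\theta))$ yields time $\Ot(\ell+\ell^{3/4}/(\eps\sqrt\theta))$; when $M=d$ no push is needed. In the proof of Theorem~\ref{thm:upper}, every nontrivial push has $M=\Ot(Q(\delta/4))$, and there is room for an extra error $\zeta=\eta/4$. Hence any routine with $T(\alpha,r)=(1/r)^{1+o(1)}$ gives total time $\Ot(Q(\delta/4)^{1+o(1)})$.

\section{Extensions to Mixing and to Eulerian Graphs}

Let $\mathrm{TV}_\ell(s)$ be the total variation distance between $e_sW^\ell$ and $(d_v/2m)_v$.

\begin{proposition}\label{prop:mixup}
Given $m$, $s$, $\gamma\in(0,1)$ and $1\le\ell\le m$, one can estimate $\mathrm{TV}_\ell(s)$ within $\gamma$, with probability $9/10$, using $\sqrt{m\ell}\,\gamma^{-3}\operatorname{polylog}(m/\gamma)$ queries.
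\end{proposition}

\begin{proof}
Let $h(u)=1-1/\max\{u,1\}$. Then $\mathrm{TV}_\ell(s)$ is the expectation of $h(2m\,k_\ell(s,t))$ for $t\sim e_sW^\ell$. Sample $O(\gamma^{-2})$ endpoints $t$. For each, take the median of $O(\log(2/\gamma))$ runs of Theorem~\ref{thm:upper} with $\theta=1/2m$ and $\eps=\gamma/4$. An error of $\eps\max\{u,1\}$ in $u$ changes $h(u)$ by at most $2\eps$. Averaging the values of $h$ gives the estimate. \qed
\end{proof}

In an \emph{Eulerian} directed graph, every node $v$ has in-degree and out-degree $d_v$. We allow queries to both adjacency lists. Here the largest atom of $L$ takes over the role of Lemma~\ref{lem:max}. Define
\[
\Psi(a)=\min\Big\{\frac1\eps\sqrt{\frac a\delta},\ \Big(\frac a{\eps\delta}\Big)^{2/3}\Big\}.
\]

\begin{proposition}\label{prop:eulerup}
Let $\ell\ge1$. Suppose $0\le\alpha_i\le a$ for all $i$, and $\alpha_i=0$ for $i>\ell$. On Eulerian graphs with $d_s=d_t=1$, the guarantee~\eqref{eq:goal} can be met with $O(\ell(1+\Psi(a)))$ queries.
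\end{proposition}

\begin{proof}
Run Algorithm~\ref{alg:push} with $M=(\ell+1)(1+\Psi(a))$. Let $Y_0=t,\dots,Y_\ell$ be a walk along reversed arcs, so that $\PP[Y_j=v]/d_v=W^j(v,t)/d_t$. By~\eqref{eq:inv}, the sample
\[
X=\sum_{i+j\le\ell}\alpha_{i+j}\,r_i[Y_j]/d_{Y_j}
\]
has mean $k-k^{\rm push}$. Flatness gives $0\le X\le b':=(\ell+1)a/M$, so its variance is at most $b'\min\{b',k\}$. By Chebyshev's inequality, the number of samples needed is
\[
O\Big(1+\min\Big\{\frac{b'}{\eps^2\delta},\frac{b'^2}{\eps^2\delta^2}\Big\}\Big)=O(1+\Psi(a)).
\]
Each sample costs $O(\ell)$ queries. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Undirected Graphs}

Let $Q_9$ be defined as in~\eqref{eq:Q}, with the maximum restricted to $\ell\ge9$. If $\PP[L\ge9]\ge p_0$, then $Q_9(\delta)\ge Q(\delta/p_0)$, because $\Phi$ is nondecreasing in both arguments.

\begin{theorem}\label{thm:lower}
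There is an absolute constant $C$ with the following property. Fix any length distribution, $\eps$, $\delta$, degrees $d_s,d_t$, and $m\ge112d$. Any estimator that satisfies~\eqref{eq:goal} on all undirected instances with these parameters makes $\Omega(\min\{m,Q_9(C\delta)\})$ queries in the worst case.
\end{theorem}

We use the standard device of hiding bits in edge switches. For an arbitrary diffusion, the score need not be monotone in the number of switches. The following lemma avoids that issue by using only its first and last values.

\begin{lemma}\label{lem:ladder}
Let $F:\{0,\dots,M\}\to[0,\infty)$ with $F(0)=0$. Let $g,K$ be positive integers with $K\le1/\eps$, $gK^2\le M/4$ and $F(gK^2)>54\eta K$. Suppose that for every $z\in\{0,1\}^M$, an algorithm estimates $F(|z|)$ within $\eps\max\{F(|z|),\theta\}$ with probability $9/10$. Then it reads $\Omega(M/g)$ bits in the worst case.
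\end{lemma}

\begin{proof}
Put $F_j=F(gj^2)$. If some answer is acceptable for both $F_j$ and $F_{j+1}$, then
\[
F_{j+1}+\theta\le\frac{1+\eps}{1-\eps}(F_j+\theta)\le e^{4\eps}(F_j+\theta).
\]
Were this true for all $j<K$, we would have $F_K\le\theta(e^{4\eps K}-1)\le54\eta K$. So for some $j$, the algorithm distinguishes the weights $a=gj^2$ and $a'=g(j+1)^2$. These satisfy $(a'-a)^2/a'\le4g$.

Draw $z$ uniformly given its weight, and suppose the algorithm reads at most $q\le M/100$ bits. Modify it to stop and answer $a'$ once it has seen more than $a/2$ ones. By Markov's inequality this adds at most $1/50$ to its error.

After $i$ distinct reads with $x\le a/2$ ones, a new bit is one with probability $p=(a-x)/(M-i)$ or $p'=(a'-x)/(M-i)\le1/2$, according to the weight. The Kullback--Leibler divergence between these two bits is at most
\[
\frac{(p-p')^2}{p'(1-p')}\le\frac{5(a'-a)^2}{Ma'}\le\frac{20g}{M}.
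\]
The chain rule and Pinsker's inequality give $q=\Omega(M/g)$. \qed
\end{proof}

\noindent\textbf{The Hard Graphs}:
Let $M\ge d$. The base graph has a hub $h$ and $M$ triangles $h,x_j,y_j$. It also has nodes $s$ and $t$, joined to $h$ by $d_s$ and $d_t$ internally disjoint paths of length two. For $z\in\{0,1\}^M$, the graph $G_z$ has two copies $(v,0)$ and $(v,1)$ of every node. Each edge $x_jy_j$ gives the edges $(x_j,c)(y_j,c\oplus z_j)$ for $c\in\{0,1\}$. Every other edge $uv$ gives the edges $(u,c)(v,c)$. The source is $(s,0)$ and the target is $(t,1)$.

The graph has at most $14M$ edges, and each query depends on at most one bit of $z$. By symmetry the density $k$ is a function $F(|z|)$. We have $F(0)=0$, since the two sides are then disconnected.

\begin{lemma}\label{lem:cross}
There is an absolute constant $c_0\in(0,1)$ such that, for $|z|=a\le M/2$ and every $i\ge9$, the $i$-step density from source to target is at least $c_0\min\{1/M,\,ia/M^2\}$.
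\end{lemma}

\begin{proof}
Project the walk to the base graph. From $h$, it returns in two steps with probability $1/2$, and it goes once around a triangle with probability at least $1/8$. From any node, it is therefore at $h$ after exactly four steps with probability at least $1/16$. Call a block of seven steps \emph{good} if its last three steps go from $h$ around a triangle. Whatever the past, a block is good with probability at least $1/128$.

Consider $n=\lfloor(i-2)/7\rfloor\ge i/16$ consecutive blocks, the last of which ends at time $i-2$. A binomial variable is at least the floor of its mean with probability at least $1/2$. So with probability at least $1/256$, the last block is good and so are at least $\lfloor(n-1)/128\rfloor$ others. On this event the walk is at $h$ at time $i-2$. It has also completed $N\ge i/2048$ excursions from $h$ that cross an edge $x_jy_j$ an odd number of times.

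Condition on the projected walk, except for the indices $j$ of the triangles it visits. These indices are independent and uniform across excursions. Each of the $N$ excursions thus changes side independently with probability $a/M$, and no other excursion changes side. The walk is at $(h,1)$ with conditional probability
\[
\tfrac12\big(1-(1-2a/M)^N\big)=\Omega(\min\{1,ia/M\}).
\]
Since $d_h\le4M$, two more steps reach $(t,1)$ with probability at least $d_t/(8M)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $C_0=55/c_0$. Fix $\ell\ge9$, put $Z=Z_\ell$, and let $M$ be an integer with $8d\le M\le Z/C_0$. We claim that $\Omega(\min\{M,\omega(M)\})$ queries are needed on the graphs $G_z$. Choose
\[
K=\Big\lfloor\min\Big\{\frac1\eps,\ \frac Z{C_0M},\ \sqrt{M/8}\Big\}\Big\rfloor\ge1,
\qquad g=\Big\lceil\frac{C_0M^2}{Z\ell K}\Big\rceil .
\]
Then $gK^2\le M/8+M/\ell\le M/4$. Lengths below $\ell$ contribute nonnegatively, and $\PP[L\ge\ell]=\eta Z$. Lemma~\ref{lem:cross} therefore gives
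\[
F(gK^2)\ge c_0\,\eta Z\min\Big\{\frac1M,\frac{\ell gK^2}{M^2}\Big\}\ge55\eta K .
\]
By Lemma~\ref{lem:ladder}, the number of queries is at least a constant times
\[
\frac Mg\ge\frac12\min\Big\{M,\frac{Z\ell K}{C_0M}\Big\}.
\]
If the minimum defining $K$ is attained by $\sqrt{M/8}$, the second term is at least $\ell M/16$. Otherwise it is at least $\omega(M)/(2C_0^2)$. This proves the claim.

Now put $C=16C_0$ and assume $Q_9(C\delta)>0$. Choose $\ell$ and $M_1\in[d,Z_\ell/C]$ that attain $Q_9(C\delta)$ in~\eqref{eq:maxmin}. Apply the claim with $M=\min\{8\lceil M_1\rceil,\lfloor m/14\rfloor\}$, which lies in $[8d,Z_\ell/C_0]$. Since $Z_\ell/M\ge(Z_\ell/C)/M_1$, we get
\[
\min\{M,\omega(M)\}\ge\min\{\lfloor m/14\rfloor,Q_9(C\delta)\}.
\]
Finally, add disjoint edges until the graph has exactly $m$. \qed
\end{proof}

\begin{corollary}\label{cor:examples}
\emph{(a)} For a fixed length $\ell\ge9$ and $\delta=d_t/m$, the worst-case query complexity is $\Tt(\min\{m,\sqrt{m\ell}/\eps\})$.

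\emph{(b)} Let $\PP[L\ge\ell]=\Theta(\ell^{-\beta})$ with $\beta>0$ fixed. For constant $\eps$ and $d_s=d_t=1$, the worst-case query complexity is $\Tt(\delta^{-\max\{1/2,\,1/(1+\beta)\}})$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}, taking $d=1$ for the lower bounds. The last two terms of $\Phi$ are then at least $Z$. In (a), we have $Z=\Theta(m/\eps)$, and the third term is a weighted geometric mean of $m$ and $\sqrt{m\ell}/\eps$, up to constants. In (b), we have $\Phi=\Theta(\min\{Z,\sqrt{\ell Z}\})$ with $Z=\Theta(\ell^{-\beta}/\delta)$. Up to constants, the maximum is attained at $\ell=9$ if $\beta\ge1$, and at $\ell=\Theta(\delta^{-1/(1+\beta)})$ otherwise. \qed
\end{proof}

\subsection{Eulerian Graphs}

\begin{proposition}\label{prop:eulerlow}
Let $\ell\ge4$ and $\alpha_\ell\ge C\eps\delta$, for a sufficiently large absolute constant $C$. On Eulerian graphs with $d_s=d_t=1$, the guarantee~\eqref{eq:goal} requires $\Omega(\ell\,\Psi(\alpha_\ell))$ queries in the worst case.
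\end{proposition}

\begin{proof}
Take $M$ directed cycles of length $\ell-2$ that share only a hub $h$. Join each of $s$ and $t$ to $h$ by a pair of opposite arcs. Give every arc of the $M$ cycles a bit. Form two copies as before, so that an arc changes side when its bit is one. Let $z_j$ be the parity of the bits on cycle $j$.

Swapping the two copies of internal nodes shows that the score from $(s,0)$ to $(t,1)$ is a function $F(|z|)$, with $F(0)=0$. Counting walks that traverse exactly one cycle gives $F(a)\ge\alpha_\ell\,a/(M+2)^2$. Take $M=\lfloor c\,\Psi(\alpha_\ell)\rfloor$, $K=\lfloor\min\{1/\eps,\sqrt M/2\}\rfloor$ and $g=1$. For small $c$ and then large $C$, we have $M\ge4$, and the hypotheses of Lemma~\ref{lem:ladder} hold.

Given access to $z$, we can simulate the graph by drawing the arc bits uniformly as they are requested. We read $z_j$ only when the last bit of cycle $j$ is needed. Thus $q$ graph queries cause at most $q/(\ell-2)$ reads, and $q=\Omega(\ell M)$. \qed
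\end{proof}

\begin{corollary}\label{cor:table}
The bounds in Result~\ref{res:table} hold.
\end{corollary}

\begin{proof}
All three distributions have mean $\ell$ and $\PP[L\ge\ell]=\Omega(1)$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} give the undirected column. Their largest atoms are $\Theta(1/\ell)$, $\Theta(1/\sqrt\ell)$ and $1$. Discarding a tail of mass $\eps\delta/2$ leaves lengths $O(\ell\log(1/\delta))$ in the first case and $O(\ell)$ in the others. Proposition~\ref{prop:eulerup} with accuracy $\eps/2$ now gives the Eulerian upper bounds. Proposition~\ref{prop:eulerlow} matches the last two. The first is matched by the undirected bound, since a symmetric directed graph is Eulerian. \qed
\end{proof}

\subsection{Distance to Stationarity}

\begin{proposition}\label{prop:mixlow}
Let $C\log m\le\ell\le m$, for a sufficiently large absolute constant $C$. Estimating $\mathrm{TV}_\ell(s)$ within $1/10$, with probability $9/10$, requires $\Omega(\sqrt{m\ell/\log m})$ queries on graphs with $\Theta(m)$ edges, even if the number of edges is given.
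\end{proposition}

\begin{proof}
Let $M=\lfloor c\ell/\log m\rfloor\ge6$ for a small constant $c$, and let $N=\Theta(m/M)$ be divisible by four. Let $H$ be a union of three random perfect matchings on $N$ nodes. In the first case the matchings are unrestricted. In the second they respect a common random bisection.

Distinguishing the cases takes $\Omega(\sqrt N)$ queries to $H$, by the birthday argument of Goldreich and Ron~\cite{gr}. Indeed, during $q'$ queries a newly revealed partner repeats an earlier node with probability $O(q'^2/N)$. Otherwise each partner is a uniform unseen node in both cases. In the first case, the walk matrix $P$ of $H$ has spectral gap $\Omega(1)$ with probability $1-o(1)$~\cite{friedman}.

Replace each node of $H$ by a hub with $M$ triangles. Assign three distinct random triangles to its three edges. For each edge of $H$, switch the outer edges of the two assigned triangles, as in $G_z$. The graph has $3MN$ edges. Let $s$ be a hub. In the second case, $\mathrm{TV}_\ell(s)\ge1/2$.

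In the first case, condition on the times at which the walk is at a hub. These follow an aperiodic two-state chain that does not depend on $M$. Each excursion of odd length moves between hubs by the matrix $I-\frac3M(I-P)$, and the other excursions return to their start. Except with probability $e^{-\Omega(\ell)}$ there are $\Omega(\ell)$ odd excursions. The last hub visited is then within $\sqrt N e^{-\Omega(\ell/M)}=o(1)$ of uniform. A uniform hub leads to a uniform non-hub node during any unfinished excursion. Since the two-state chain has also mixed, $\mathrm{TV}_\ell(s)=o(1)$.

Finally, simulate $q$ graph queries, consulting $H$ only when a new switched edge is found. While fewer than $M/2$ triangles of a hub have been exposed, a new one is switched with probability at most $6/M$. A query exposes at most two triangles, so at most $4q/M$ hubs pass that point, and each accounts for at most three queries to $H$. The expected number of queries to $H$ is at most $18q/M$. Markov's inequality gives $q=\Omega(M\sqrt N)=\Omega(\sqrt{m\ell/\log m})$. \qed
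\end{proof}

\section{Conclusion}

With one residual budget per node, the bidirectional estimator is nearly query-optimal on undirected graphs for every diffusion that is not concentrated on very short walks. Its cost is insensitive to how sharply the length is concentrated, so heat kernels and fixed lengths are about as cheap as PageRank with the same mean. On Eulerian graphs, concentration has a polynomial price.

We have not optimized the logarithmic factors. Our hard graphs contain hubs, so the lower bounds do not cover graphs of bounded maximum degree. Finally, our running time approaches the query bound only to the extent that local PageRank can be computed in linear time.

\end{document}
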